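# Anomalous growth of the minimal total expected cost for controlled random walks without drift, with an application to an assembly inventory

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

We consider dynamic programming on the lattice $\mathbb Z^d$, $d\ge2$, with finitely many decisions, bounded steps, and a positive probability for each step of length at most one. Outside a finite set of states the terminal cost is zero, the cost per stage is a constant $g$, and the decision selects one of finitely many step distributions with mean zero.

For arbitrary costs on the finite set we prove that the minimal $n$-stage cost minus $ng$ behaves in one of three ways: it converges, it converges after a multiple of $\log n$ is subtracted, or it is asymptotic to $-Cn^{\theta}$ with $C>0$ and $0<\theta<\frac12$. The exponent depends only on the covariance matrices of the steps. We compute it for an assembly inventory model, where it can be transcendental although all data are rational. For the walk without exceptional states we also prove a local limit theorem in every dimension $d\ge1$.

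## 1. Introduction.

Let $v_n(i)$ be the minimal total expected cost over $n$ stages from state $i$, and let $g$ be the minimal average cost. Hordijk and Tijms [10] gave conditions under which $v_n(i)-ng$ has a finite limit in a denumerable state model, and deduced a conjecture of Iglehart in inventory theory. Their theorem was followed by many convergence theorems for value iteration, among them [9], [6], [7] and [1]. In these papers an optimal policy has an invariant probability distribution. We ask what takes the place of the finite limit when no policy has one.

The basic example is a random walk with mean zero which earns a reward at the origin. Without control, the expected reward in $n$ steps grows like $\log n$ in the plane and is bounded in higher dimensions [17]. Control changes this picture. Peres, Popov and Sousi [15] showed that switching between step distributions with mean zero can make the walk recurrent in any dimension.

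For such controlled walks we determine the exact leading behaviour of $v_n(i)-ng$. The costs and the drifts may be arbitrary on a finite set. We also show that $v_n(i)-v_n(j)$ always converges. When the costs deviate from $g$ in one direction only, we obtain in addition the exact rate of convergence in the case where $v_n(i)-ng$ has a finite limit.

The closest earlier work is that of Armstrong and Zeitouni [4], which followed [8]. For more general families of bounded steps, they showed that the maximal probability of being near the origin at time $n$ is $n^{-\alpha+o(1)}$. Here $\alpha$ is an exponent introduced by Armstrong and Trokhimtchouk [3]. For our lattice model we remove the factor $n^{o(1)}$, prove that the leading constant exists, and find the dependence on the initial state. The total cost is governed by a different exponent, that of the fundamental solution of Armstrong, Sirakov and Smart [2].

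We take the existence of the exponents from [2] and [3]. Comparing a dynamic programming recursion with a perturbed self-similar solution is an idea from [4]. We also use the Mineka coupling [13], in the way couplings are used for regularity in [14], and a rescaling argument in the manner of Simon [16].

Section 2 contains the model and the results, and section 3 treats the inventory model. The proofs of the general results are in the appendix.

## 2. The minimal total expected cost for a controlled random walk without drift.

The state space is $I=\mathbb Z^d$, and $|\cdot|$ is the Euclidean norm. In state $i$ a decision $a$ is taken from a finite set $A(i)$. A real cost $c(i,a)$ is incurred, and the next state is $j$ with probability $p_{ij}(a)$. Policies may be randomized and may depend on the history. The successive states are $X_0,X_1,\ldots$. Given a terminal cost $v_0$, the minimal total expected costs satisfy

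$$v_{n+1}(i)=\min_{a\in A(i)}\Big\{c(i,a)+\sum_jp_{ij}(a)v_n(j)\Big\}.\tag{2.1}$$

*Assumption 1. There are a finite set $K\subset I$, a constant $g$ and a finite family $\{q_a,\ a\in A\}$ of distributions on $\mathbb Z^d$ such that $A(i)=A$, $c(i,a)=g$ and $p_{ij}(a)=q_a(j-i)$ for $i\notin K$.*

*Assumption 2. Each distribution $p_{i\cdot}(a)$ has finite support, and each $q_a$ has mean zero.*

*Assumption 3. If $|j-i|\le1$, then $p_{ij}(a)>0$ for all $a\in A(i)$.*

*Assumption 4. The function $v_0$ has finite support.*

These assumptions are in force throughout. The optimality equation is

$$v(i)=\min_{a\in A(i)}\Big\{c(i,a)-g+\sum_jp_{ij}(a)v(j)\Big\}\qquad\text{for all }i\in I.\tag{2.2}$$

Let $Q_a$ be the covariance matrix of $q_a$. It is positive definite by assumption 3. For a symmetric matrix $M$, put

$$F(M)=\min_{a\in A}\tfrac12\operatorname{tr}(Q_aM),\qquad F^*(M)=\max_{a\in A}\tfrac12\operatorname{tr}(Q_aM).$$

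Let $\varphi_\beta(r)=r^\beta/\beta$ for $\beta\ne0$, and $\varphi_0(r)=\log r$. We use the following result of [2], which holds for every uniformly elliptic, positively homogeneous operator when $d\ge2$. There are a unique number $\beta<1$ and a unique positive continuous function $\rho$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree one and with $\rho(1,0,\ldots,0)=1$, such that

$$\Phi=\varphi_\beta(\rho)\quad\text{satisfies}\quad F(D^2\Phi)=0\ \text{ on }\mathbb R^d\setminus\{0\}.\tag{2.3}$$

Moreover, every solution $u$ on $\mathbb R^d\setminus\{0\}$ which is bounded above near $0$ and bounded below near infinity has the form

$$u=c_1\Phi+c_2\qquad\text{with }c_1\ge0.\tag{2.4}$$

We write $\beta^*,\rho^*,\Phi^*$ for the corresponding objects of $F^*$. Lemma 1 will show that

$$\beta^*\le2-d\le\beta,\tag{2.5}$$

where both inequalities are strict unless the matrices $Q_a$ are all proportional.

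**A) Arbitrary costs.** *Let $d\ge2$. There is a solution $v$ of (2.2), independent of $v_0$, such that*

$$\lim_{n\to\infty}\{v_n(i)-v_n(j)\}=v(i)-v(j)\qquad\text{for all }i,j\in I,\tag{2.6}$$

*and exactly one of the following three cases occurs.*

*(i) $v(i)\to0$ as $|i|\to\infty$, and*

$$\lim_{n\to\infty}\{v_n(i)-ng\}=v(i)\qquad\text{uniformly in }i\in I.\tag{2.7}$$

*(ii) $\beta=0$, and $v(i)-\kappa\Phi(i)\to0$ as $|i|\to\infty$ for some $\kappa\ne0$. For some constant $c_0$,*

$$\lim_{n\to\infty}\{v_n(i)-ng+\tfrac12\kappa\log n\}=v(i)+c_0\qquad\text{for all }i\in I.\tag{2.8}$$

*Here $\kappa<0$ is possible only if $d=2$ and the $Q_a$ are proportional.*

*(iii) $\beta>0$, and $v(i)/\Phi(i)\to\kappa$ as $|i|\to\infty$ for some $\kappa>0$. With a constant $\Gamma>0$ which depends only on the $Q_a$,*

$$\lim_{n\to\infty}n^{-\beta/2}\{v_n(i)-ng\}=-\kappa\Gamma\qquad\text{for all }i\in I.\tag{2.9}$$

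For costs which deviate from $g$ in one direction, the covariances decide which case occurs.

**B) Costs of one sign.** *Let $d\ge2$ and $v_0=0$. Suppose that $\min_ac(i,a)-g$ is not identically zero and does not change sign. Put $(\sigma,\theta)=(-1,\beta/2)$ if it is non-positive, and $(\sigma,\theta)=(1,\beta^*/2)$ if it is non-negative. Then there are constants $C>0$ and $c_0$ such that, for all $i\in I$,*

$$v_n(i)-ng=\begin{cases}\sigma Cn^{\theta}(1+o(1))&\text{if }\theta>0,\\ \sigma C\log n+v(i)+c_0+o(1)&\text{if }\theta=0,\\ v(i)-\sigma Cn^{\theta}(1+o(1))&\text{if }\theta<0.\end{cases}\tag{2.10}$$

The last result concerns the terminal cost alone. By [3], for $d\ge1$ there are a number $\alpha>0$ and a positive function $H$ on $\mathbb R^d$, with $H(x)=O(e^{-c|x|^2})$ for some $c>0$, such that $t^{-\alpha}H(x/\sqrt t)$ solves

$$\partial U/\partial t=F(D^2U)\tag{2.11}$$

for $t>0$. Let $\alpha^*,H^*$ belong in the same way to $F^*$.

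**C) A local limit theorem.** *Let $d\ge1$ and let $K$ be empty. If $v_0\ge0$ and $v_0\not\equiv0$, then for some $C>0$*

$$\lim_{n\to\infty}\ \sup_{i\in I}\big|n^\alpha\{v_n(i)-ng\}-CH(i/\sqrt n)\big|=0.\tag{2.12}$$

*If $v_0\le0$ and $v_0\not\equiv0$, the same holds with $\alpha^*$ and $-H^*$.*

In particular, the minimum and the maximum of $\mathbb P\{X_n=0\}$ over all policies are asymptotic to positive multiples of $n^{-\alpha}$ and $n^{-\alpha^*}$.

*Remark 2.1.* By lemma 3, the probability of being in a given finite set at time $n$ tends to zero under every policy. Hence the non-dissipativity assumption of [10] fails for every stationary policy. All policies have average cost $g$, so the whole benefit of control lies in the term $v_n-ng$.

A bounded solution of (2.2) keeps $v_n-ng$ bounded. So, for $d\ge2$, it follows from A) that $v_n-ng$ has a finite limit if and only if (2.2) has a bounded solution. By A) and B), this happens for all costs on a given non-empty set $K$ if and only if $\beta<0$.

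*Remark 2.2.* In every dimension $d\ge2$ the exponent $\beta/2$ can be arbitrarily close to $\frac12$. Fix $0<s<1$. Let $q_a$ put mass $\frac14$ on each of $\pm z_a$ and spread the rest evenly over the steps of length at most one. If the vectors $z_a$ are long enough and their directions dense enough, then for every unit vector $x$ some $a$ has $(2-s)x^TQ_ax>\operatorname{tr}Q_a$. This means that $F(D^2|x|^s)<0$.

If $\beta<s$, then for every $\varepsilon>0$ the maximum of $\Phi-\varepsilon|x|^s$ over $|x|\ge1$ is attained on the unit sphere. This is impossible for small $\varepsilon$, since $\Phi$ increases strictly along rays. Hence $\beta\ge s$.

## 3. A limit theorem for an assembly inventory.

A product consists of one unit of each of three components, numbered $0,1,2$. In each period one of two supply modes is chosen. It yields a bounded random vector $(\xi_0,\xi_1,\xi_2)$ of non-negative integral deliveries, whose distribution given the past depends only on the mode. The expected delivery is the same for all components and both modes.

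Complete sets are assembled and leave at once. The remaining stock $y=(y_0,y_1,y_2)$ therefore has $\min(y_0,y_1,y_2)=0$, and it is determined by the state $i=(y_1-y_0,\,y_2-y_0)\in\mathbb Z^2$.

Purchase costs are linear, so their expectation $c$ per period does not depend on the mode. There is also a storage cost $L(y)$ per period. If the total stock exceeds a given capacity, it is kept in an outside warehouse at a flat rent $L(y)=R$. Otherwise $0\le L(y)\le R$, and $L(0)<R$. There is no terminal cost.

*Assumption. Under each mode, $(\xi_1-\xi_0,\,\xi_2-\xi_0)$ takes each of the values $(0,0)$, $(\pm1,0)$, $(0,\pm1)$ with positive probability.*

Let $Q_1,Q_2$ be the covariance matrices of this vector under the two modes. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $Q_1Q_2^{-1}$, and put $k=(\lambda_1/\lambda_2)^{1/4}$ and $g=c+R$. We shall prove that if $k>1$, then for some $C>0$ and all $i$,

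$$v_n(i)=ng-Cn^\theta(1+o(1)),\qquad\text{where }\ \theta=1-\frac{\pi}{4\arctan k}.\tag{3.1}$$

If $k=1$, or if only one mode is available, then $v_n(i)-ng+C\log n$ has a finite limit for some $C>0$. Thus either mode alone saves an amount of order $\log n$ in rent, whereas switching saves a power of $n$ when $k>1$.

The assumptions 1–4 hold, and B) applies with $\sigma=-1$. For proportional covariances $\beta=0$ by lemma 1, which gives the logarithmic case. It remains to show that $\beta=2\theta$ when $k>1$.

A linear change of coordinates does not alter $\beta$, and neither does the multiplication of each $Q_a$ by a positive number. So we may take the equation in (2.3) to be

$$\min\{k^2u_{11}+u_{22},\ u_{11}+k^2u_{22}\}=0,\tag{3.2}$$

where subscripts denote partial derivatives. Put $\omega=\arctan k$ and $s=2\theta$. Then $0<s<1$ and $(2-s)\omega=\pi/2$. On the sector $|x_2|\le x_1$ define

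$$u(x)=\operatorname{Re}\zeta^s,\qquad\zeta=x_1+\sqrt{-1}\,kx_2 .$$

Since $|\arg\zeta|\le\omega$ there, for $x\ne0$ we have $u>0$ and

$$u_{11}=s(s-1)|\zeta|^{s-2}\cos((2-s)\arg\zeta)\le0,\qquad u_{22}=-k^2u_{11}.$$

The first expression in (3.2) is therefore zero, and the second is $(1-k^4)u_{11}\ge0$.

On the diagonal $x_1=x_2$, the derivative $u_1-u_2$ is a multiple of $\cos((2-s)\omega)=0$. By symmetry the normal derivative vanishes on both edges of the sector. Reflection in the diagonals thus extends $u$ to a $C^2$ function on $\mathbb R^2\setminus\{0\}$. These reflections preserve (3.2), so $u$ is a positive solution, homogeneous of degree $s$. By (2.4), $\beta=s$. This proves (3.1).

*Remark 3.1.* Let $\xi_0=1$. Under mode 1 let $(\xi_1-1,\xi_2-1)$ equal each of $(\pm1,0)$ with probability $\frac13$, each of $(0,\pm1)$ with probability $\frac1{12}$, and $(0,0)$ with probability $\frac16$. Under mode 2 interchange the components 1 and 2. Then $k=2$ and

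$$\theta=1-\frac{\pi}{4\arctan2}=0.2906\ldots$$

The algebraic number $(-3+4\sqrt{-1})/5$ has argument $2\arctan2$ and is not a root of unity. By the Gelfond–Schneider theorem, $\theta$ is transcendental.

## Appendix.

We subtract $g$ from all costs, so that $g=0$. Except in the proof of theorem 3, we enlarge $K$ so that it contains $0$ and the support of $v_0$. We assume $d\ge2$ wherever $\Phi$ occurs.

Let $b$ be an upper bound for the step lengths, and let $\varepsilon_0>0$ be a lower bound for the probabilities in assumption 3. The letter $C$ denotes constants which may change from line to line, and $[x]$ is the coordinatewise integer part. Put

$$P_au(i)=\sum_jp_{ij}(a)u(j),\qquad Tu(i)=\min_a\{c(i,a)+P_au(i)\},\qquad Su(i)=\min_{a\in A}\sum_zq_a(z)u(i+z).$$

Then $Tu=Su$ outside $K$. The operator $S$ is monotone, and it commutes with adding constants and with multiplying by non-negative constants.

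To *reverse signs* is to replace $c$ and $v_n$ by $-c$ and $-v_n$. This turns each minimum into a maximum and interchanges $F$ and $F^*$. The symbols $T,S,F,\beta,\Phi$ then refer to the reversed model. Lemmas 1 and 6 are stated for the original model. The other lemmas hold for both models, with the same proofs.

We shall use three standard facts about (2.11). They apply in particular to solutions which do not depend on $t$.

**Regularity** [11, 18]. Since $F$ is concave or convex, there is a $\gamma\in(0,1)$ such that continuous viscosity solutions are locally of class $C^{2+\gamma,1+\gamma/2}$. This norm on a compact set is at most a constant times the supremum of $|U|$ on a given neighbourhood. The difference $W$ of two solutions thus satisfies a linear uniformly parabolic equation with bounded coefficients, which gives the next two facts. In them $O\subset\mathbb R^d$ is open and connected.

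**Strong maximum principle.** If $W$ attains its supremum over $O\times(t_0,t_1]$ at a point $(x,t_1)$, then it is constant on this set.

**Harnack inequality** [12]. Let $W\ge0$ on $O\times(t_0,t_3)$, let $O'\subset O$ be compact, and let $t_0<t_1<t_2<t_3$. Then $\max_{O'}W(\cdot,t_1)\le C\min_{O'}W(\cdot,t_2)$, with $C$ independent of $W$.

**Lemma 1.** *The inequalities (2.5) hold. If either is an equality, the $Q_a$ are proportional. If the $Q_a$ are proportional, then $\beta=\beta^*=2-d$ and $\rho=\rho^*$.*

*Proof.* Fix $a$ and choose coordinates in which $Q_a$ is the identity. Then $\Delta\Phi\ge0$. On the unit sphere, $\Delta\Phi$ is the sum of $(\beta+d-2)\rho^\beta$ and the spherical Laplacian of $\Phi$. Integration over the sphere gives $\beta\ge2-d$.

In the case of equality the spherical Laplacian vanishes, so $\Phi$ is constant on spheres. In the original coordinates the level sets of $\Phi$ are then those of $x^TQ_a^{-1}x$, for every $a$. Hence the $Q_a$ are proportional. The same argument applies to $\Delta\Phi^*\le0$.

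Finally, for proportional $Q_a$ the equations $F=0$ and $F^*=0$ are the same linear equation. ∎

Call a stochastic matrix *admissible* if its $i$-th row is a mixture of the rows $p_{i\cdot}(a)$, $a\in A(i)$, for each $i$. For $D\subset I$, let $\partial D$ be the set of states outside $D$ within distance $b$ of $D$.

**Lemma 2.**

*(a) For any functions $u,u'$ there is an admissible $P$ with $Tu-Tu'=P(u-u')$.*

*(b) If $P$ is admissible, $u\le Pu$, and $u$ attains its supremum on $I$, then $u$ is constant.*

*(c) Let $D\subset I\setminus K$, and let $u\le Su$ and $u'\ge Su'$ on $D$. Suppose that $u-u'\le M$ on $\partial D$. If $D$ is infinite, suppose also that $\limsup(u-u')\le M$ as $|i|\to\infty$ in $D$. Then $u-u'\le M$ on $D$.*

*Proof.* The number $Tu(i)-Tu'(i)$ lies between the least and the greatest of the numbers $P_a(u-u')(i)$. This gives (a). In (b), assumption 3 shows that the supremum is attained at every nearest neighbour of a point where it is attained.

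If (c) failed, $u-u'$ would have a maximum greater than $M$ in $D$. By (a), this maximum would spread to all nearest neighbours, and these could not lie in $\partial D$. Hence $D=I$, a contradiction. ∎

We shall repeatedly use two martingales. If $u_{m+1}=Tu_m$ and $u'_{m+1}=Tu'_m$ for all $m$, then by (a) there is for each $n$ a policy under which

$$u_{n-m}(X_m)-u'_{n-m}(X_m),\quad0\le m\le n,\quad\text{is a martingale.}\tag{1}$$

Also, under an optimal $n$-stage policy,

$$v_{n-m}(X_m)\ \text{ is a martingale up to the first visit to }K.\tag{2}$$

**Lemma 3.** *Let $\tau_r$ be the first time at which $|X_m|>r$. There are $C$ and $\eta\in(0,1)$ such that, for every policy, every initial state $i$ and all $n\ge1$,*

$$\mathbb E_i|X_n|^2\le|i|^2+Cn,\tag{3}$$

$$\mathbb P_i\{|X_m|\le|i|/2\text{ for some }m\le n\}\le Cn/|i|^2,\tag{4}$$

$$\mathbb E_i\tau_r\le Cr^2\qquad\text{for }r\ge\max(1,|i|),\tag{5}$$

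$$\mathbb P_i\{1+|X_n|^2\le y\}\le C(y/n)^\eta\qquad\text{for }y>0.\tag{6}$$

*Proof.* The steps are bounded and have mean zero outside $K$. So one step from $j$ raises the expectation of $|X|^2$ by at most $C$, and that of $|X|^4$ by at most $C(1+|j|^2)$. This gives (3) and

$$\mathbb E_i|X_n|^4\le C(|i|^2+n)^2.\tag{7}$$

For large $|i|$, the process $X_m$ is a martingale until $|X_m-i|\ge|i|/2$, and (4) is Kolmogorov's inequality. For the other $i$ we enlarge $C$.

Choose $r_0$ with $K\subset\{|i|<r_0\}$, and let $V_0(i)=(|i|^2-r_0^2)^+$. Then $P_aV_0\ge V_0$ everywhere: outside $K$ by convexity, and on $K$ because $V_0=0$ there. For $|i|\ge r_0$ we have $P_aV_0\ge V_0+\operatorname{tr}Q_a$.

Let $e(i)$ be the maximal expected time to leave $\{|i|<r_0\}$. It is bounded by assumption 3, and $P_ae\le e-1$ on this set. For large $M$, the function $V=MV_0+\max e-e$ therefore satisfies

$$V\ge0,\qquad P_aV\ge V+1,\qquad C^{-1}|i|^2\le1+V(i)\le C(1+|i|^2).$$

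Optional stopping gives (5).

We also get $\mathbb E_iV(X_n)\ge V(i)+n$, while (7) gives $\mathbb E_iV(X_n)^2\le C(V(i)+n)^2$. By the Paley–Zygmund inequality, $\mathbb P_i\{V(X_n)\ge n/2\}$ is bounded below by a positive constant. Hence there is an integer $L$ such that $\mathbb P_i\{|X_{Ls^2}|\ge2s\}$ is bounded below by this constant for all integers $s\ge1$.

Put $\psi_s(i)=\min(1,s^2/|i|^2)$. It follows that $\mathbb E_i\psi_s(X_{Ls^2})\le\vartheta$ for some $\vartheta\in(0,1)$. By (4), this expectation is also at most $Cs^2/|i|^2$. So, for a large integer $N$,

$$\mathbb E_i\psi_s(X_{Ls^2})\le\vartheta\,\psi_{Ns}(i)$$

for all $i$, $s$ and all policies. Apply this backwards from time $n$, with $s,Ns,N^2s,\ldots$. We find $\mathbb E_i\psi_s(X_n)\le\vartheta^k$ whenever $n\ge Ls^2N^{2k}$. Taking $s=\lceil\sqrt y\,\rceil$ gives (6) for $y\ge1$. For $y<1$ the event in (6) is empty. ∎

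**Lemma 4.** *Let $r\to\infty$ along a sequence. For each $r$ let functions $u^r_m$ on $I$ be given, and put $U^r(x,t)=u^r_{[r^2t]}([rx])$. Let $O\subset\mathbb R^{d+1}$ be open. Suppose that on each compact subset of $O$, for large $r$, the $U^r$ are uniformly bounded and $u^r_{m+1}(i)=Su^r_m(i)$ whenever $(i/r,m/r^2)$ lies in the subset. Then a subsequence of the $U^r$ converges locally uniformly on $O$ to a solution of (2.11).*

*Proof.* We drop the index $r$. Let $(i/r,n/r^2)$ range over a compact subset of $O$, and let $l$ be the integer part of a sufficiently small fixed multiple of $r$.

For a coordinate vector $e$, start two walks at $X_0=i$ and $Y_0=i+e$. At each stage they use a common decision $a$. Their steps are $(0,e)$ with probability $\varepsilon_0$, are $(e,0)$ with probability $\varepsilon_0$, and are equal otherwise, with both marginal distributions equal to $q_a$. As in lemma 2(a), the common decision can be randomized so that $u_{n-m}(Y_m)-u_{n-m}(X_m)$ is a martingale as long as the recursion holds at both points.

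We have $Y_m-X_m=D_me$, where $D_m$ is a lazy simple random walk. Let $\tau$ be the first time it hits $0$ or $l$. Then $\mathbb P\{D_\tau=l\}=1/l$ and $\mathbb E\tau\le l/(2\varepsilon_0)$.

Stop at $\tau$, at time $l^2$, or when $|X_m-i|>l$, whichever comes first. The probability of stopping before $\tau$ is at most $(1+b^2)\mathbb E\tau/l^2$. So the walks have met at the stopping time except with probability $C/l$, and

$$|u_n(i+e)-u_n(i)|\le C/r.$$

Next run one walk for $k\le l^2$ steps with optimal decisions, stopping if $|X_m-i|>l$. The last estimate and Kolmogorov's inequality give $|u_n(i)-u_{n-k}(i)|\le C\sqrt k/r$.

By the Arzelà–Ascoli argument, a subsequence has a continuous limit. It is a viscosity solution by the standard argument of [5], since $S$ is monotone and, by Taylor's formula, consistent with $F$. ∎

**Lemma 5.** *Let $\delta=\gamma/4$, and put*

$$\overline\Phi=\Phi+\varphi_{\beta-\delta}(\rho),\qquad\underline\Phi=\Phi-\varphi_{\beta-\delta}(\rho).$$

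*Both functions equal $\Phi+o(|x|^\beta)$ at infinity. Outside a sufficiently large ball $B\supset K$ centred at $0$, we have $S\overline\Phi\le\overline\Phi$ and $S\underline\Phi\ge\underline\Phi$.*

*Proof.* The first assertion is clear. Differentiation gives

$$D^2\overline\Phi=(1+\rho^{-\delta})D^2\Phi-\delta\rho^{-\beta-\delta}D\Phi\,(D\Phi)^T.$$

Since $x\cdot D\Phi=\rho^\beta$, we have $|D\Phi|\ge C^{-1}|x|^{\beta-1}$. Hence $F(D^2\overline\Phi)\le-C^{-1}|x|^{\beta-2-\delta}$. By regularity, homogeneity and Taylor's formula,

$$S\overline\Phi(i)-\overline\Phi(i)=F(D^2\overline\Phi(i))+O(|i|^{\beta-2-\gamma}),$$

which is negative for large $|i|$. The proof for $\underline\Phi$ is the same, with the signs of the correction terms changed. ∎

If $\beta<0$, we take $B$ so large that both functions are negative within distance $b$ of the complement of $B$.

**Lemma 6.** *The equation $v=Tv$ has a solution with one of the three behaviours at infinity stated in (i), (ii) and (iii) of section 2. A negative $\kappa$ occurs only if $\beta^*=0$.*

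*Proof.* Let $D_R=\{i:\rho(i)<R\}$, with $\rho(0)=0$. Let $h_R$ be the minimal expected cost until $D_R$ is left. By (5) it is finite. It satisfies $h_R=Th_R$ on $D_R$ and vanishes elsewhere.

Along a sequence $R\to\infty$, the numbers $h_R(0)$ are all non-positive or all positive. In the second case we reverse signs. By lemma 1, the reversed model has either a negative exponent or the same $\beta=0$ and the same $\rho$. So we may suppose that $h_R(0)\le0$, and that $D_R=\{\rho<R\}$ if $\beta\ge0$.

Put $u_R=h_R-h_R(0)$. Let $\kappa_R=-h_R(0)/\varphi_\beta(R)$ if $\beta\ge0$, and $\kappa_R=-h_R(0)$ if $\beta<0$. Let $N_R=\kappa_R+\max_B|u_R|$.

We apply lemma 2(c) on $D_R\setminus B$. Comparison with a constant gives $u_R\ge\min_Bu_R$ everywhere. If $\beta\ge0$, both functions of lemma 5 equal $\varphi_\beta(R)(1+o(1))$ on $\partial D_R$. Hence there are $\varepsilon_R\to0$ such that on $D_R\setminus B$

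$$(1-\varepsilon_R)\kappa_R\underline\Phi-CN_R\le u_R\le(1+\varepsilon_R)\kappa_R\overline\Phi+CN_R.\tag{8}$$

If $\beta<0$, we obtain instead

$$\kappa_R+CN_R\underline\Phi\le u_R\le N_R.\tag{9}$$

Suppose that $N_R\to\infty$ along a subsequence. Along a further subsequence, $u_R/N_R$ converges pointwise to a solution $u$ of the optimality equation with zero costs. This function attains its minimum on $B$, and $u(0)=0$. By lemma 2(a) and (b), $u=0$. Hence $\kappa_R/N_R\to1$. But then (8) or (9) makes $u(i)$ positive for large $|i|$, a contradiction.

So $N_R$ is bounded. Along a subsequence, $u_R\to v$ pointwise and $\kappa_R\to\kappa$, and $v=Tv$. If $\beta<0$ or $\kappa=0$, then $v$ is bounded. Otherwise

$$\kappa\underline\Phi-C\le v\le\kappa\overline\Phi+C\qquad\text{outside }B.$$

For $\beta>0$ this is the behaviour in (iii).

Two cases remain: $v$ is bounded, in which case we now put $\kappa=0$, or $\beta=0$ and $\kappa>0$. In both, $f=v-\kappa\Phi$ is bounded outside $B$. We show that it has a limit at infinity.

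Choose states tending to infinity along which $f$ tends to $\ell=\liminf f$, and let $r$ run through their norms. Apply lemma 4 to $v-\kappa\log r$ on $x\ne0$. By (2.4), the limit is $\kappa\Phi$ plus a constant, and this constant must be $\ell$. So along a subsequence $f\to\ell$ uniformly on the annuli $r/2\le|i|\le2r$.

Lemma 2(c), applied to $v$ and $\kappa\overline\Phi$ between two such annuli, gives $\limsup f\le\ell$. We subtract $\ell$ from $v$ and, if necessary, reverse signs back. ∎

From now on $v$ is this solution, and $w_n=v_n-v$. By (1), for each $n$ there is a policy with

$$w_n(i)=\mathbb E_i\{v_0(X_n)-v(X_n)\}.\tag{10}$$

In lemmas 7 and 8 we suppose that $\beta\ge0$ and $v=\kappa\Phi+o(|i|^\beta)$ with $\kappa>0$.

**Lemma 7.** *Let $\Lambda_n(i)=\log(1+n/(1+|i|^2))$. Uniformly in $i\in I$ and $n,k\ge1$,*

$$|w_n(i)|\le C(n+|i|^2)^{\beta/2}\quad\text{and}\quad|v_n(i)|\le Cn^{\beta/2}\qquad\text{if }\beta>0,\tag{11}$$

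$$w_n(i)=-\tfrac12\kappa\log(n+|i|^2)+O(1)\qquad\text{if }\beta=0,\tag{12}$$

$$|v_n(i)|\le Cn^{\beta/2}\Lambda_n(i),\tag{13}$$

$$|v_{n+k}(i)-v_n(i)|\le Ck^{\beta/2}(k/n)^\eta.\tag{14}$$

*Moreover, $\limsup_n\sup_iv_n(i)\le0$.*

*Proof.* Put $Y=1+|X_n|^2$.

Let $\beta>0$. The first bound in (11) follows from (10), (3) and Jensen's inequality. It gives $|v_m|\le Cn^{\beta/2}$ on $K$ for $m\le n$. Since $v_0=0$ outside $K$, (2) and (4) yield

$$|v_n(i)|\le Cn^{\beta/2}\min(1,n/|i|^2).$$

This proves (11) and (13).

Let $\beta=0$. By (10), $w_n(i)=-\frac12\kappa\,\mathbb E_i\log Y+O(1)$. Jensen's inequality gives $\mathbb E_i\log Y\le\log(n+|i|^2)+C$. By (6), $\mathbb E_i\log^+(n/Y)\le C$, so

$$\mathbb E_i\log Y\ge\mathbb E_i\log\max(Y,n)-C.$$

This proves (12) for $|i|^2\le n$. For $|i|^2>n$, (4) shows that the last expectation is at least $\log(|i|^2/4)-C(n/|i|^2)\log(|i|^2/n)$, and (12) follows again.

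Thus $v_n=-\frac12\kappa\Lambda_n+O(1)$. This gives (13) when $|i|^2\le n$ or $|i|$ is bounded. In the remaining case, stop (2) when $|X_m|\le|i|/2$ or at time $n$. The stopped value is $O(1)$ in the first event and zero otherwise, so (4) gives (13).

For either value of $\beta$, (1) gives $v_{n+k}(i)-v_n(i)=\mathbb E_i(v_k-v_0)(X_n)$ under some policy. Now (14) follows from (13), because by (6)

$$\mathbb E_i\Lambda_k(X_n)=\int_0^\infty\mathbb P_i\{Y<k/s\}\frac{ds}{1+s}\le C(k/n)^\eta .$$

Finally, $v(i)\to\infty$ as $|i|\to\infty$. By (10) and (6) there is an $n_0$ such that $v_n\le0$ on $K$ for all $n\ge n_0$. Stopping (2) in $K$ or at time $n-n_0$ gives $v_n(i)\le\mathbb E_i|v_{n_0}(X_{n-n_0})|$. Since $v_{n_0}$ has finite support, this tends to zero uniformly in $i$ by (6). ∎

The next lemma is the main step. It says that, up to a constant, $v_n$ agrees with $v$ to leading order on every scale much smaller than $\sqrt n$.

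**Lemma 8.** *For $r\ge1$ put*

$$\omega_n(r)=r^{-\beta}\max_{|i|\le r}|w_n(i)-w_n(0)|.$$

*Then $\omega_n(r)\to0$ as $n/r^2\to\infty$.*

*Proof.* Let $\Omega_n=\max\{1,\ \sup_{1\le r\le\sqrt n}\omega_n(r)\}$. It suffices to prove that

$$\omega_n(r)/\Omega_n\to0\qquad\text{as }n/r^2\to\infty.\tag{15}$$

Indeed, (11) and (12) give $\omega_n(r)\le C(n/r^2)^{\beta/2}$ for $r\le\sqrt n$. If $\Omega_n\to\infty$ along a subsequence, then radii with $\omega_n(r)\ge\Omega_n/2$ satisfy $n/r^2\to\infty$, contrary to (15). So (15) implies that $\Omega_n$ is bounded, and the lemma follows.

Take a sequence of pairs $(n,r)$ with $n/r^2\to\infty$. We show that (15) holds along a subsequence. We may suppose that $\kappa/\Omega_n\to\lambda\ge0$, and that $r$ either tends to infinity or is bounded.

*(a) The case $r\to\infty$.* Put

$$W^n(x,t)=\frac{w_{n+[r^2t]}([rx])-w_n(0)}{\Omega_nr^\beta}.$$

By (14), $W^n(x,t)-W^n(x,0)\to0$ uniformly in $x$ and in bounded $t$. By the definition of $\Omega_n$, the $W^n$ are locally uniformly bounded, and $\limsup|W^n(x,0)|\le|x|^\beta$ for $x\ne0$.

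Apply lemma 4 on $x\ne0$ to the functions $(v_{n+m}-w_n(0))/(\Omega_nr^\beta)$, after subtracting $\kappa\log r/\Omega_n$ if $\beta=0$. Along a subsequence, $W^n$ converges locally uniformly on $x\ne0$ to a function $W(x)$ with

$$|W(x)|\le|x|^\beta,\qquad F(D^2(\lambda\Phi+W))=0.\tag{16}$$

Fix $s>0$ and $L>0$. Start the martingale $w_{n-m}(X_m)$ of (1) at a state with $|i|\le sr$, and stop it at $\min(\tau_{sr},[Lr^2])$. By (5), the probability that the ball has not been left is at most $Cs^2/L$. Passing to the limit along the sequence and then letting $L\to\infty$, we get

$$\min_{|x|=s}W-o(1)\le\frac{w_n(i)-w_n(0)}{\Omega_nr^\beta}\le\max_{|x|=s}W+o(1)\tag{17}$$

uniformly in $|i|\le sr$. The choice $i=0$ shows that

$$W\text{ has a zero on every sphere }|x|=s.\tag{18}$$

We claim that $W=0$. If $\beta=0$, then (16) and (2.4) show that $W$ is constant, and (18) proves the claim.

If $\beta>0$, let $M=\sup W/\Phi$, so that $0\le M<\infty$. The dilations $s^{-\beta}W(sx)$ also satisfy (16) and (18), and by regularity they are relatively compact. Some limit $\widetilde W$ of them satisfies $\widetilde W\le M\Phi$, with equality at a point of the unit sphere.

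Both $\lambda\Phi+\widetilde W$ and $(\lambda+M)\Phi$ are solutions. The strong maximum principle gives $\widetilde W=M\Phi$, and (18) forces $M=0$. Thus $W\le0$. By (18) and the strong maximum principle again, $W=0$.

Now (17) with $s=1$ gives (15).

*(b) The case of bounded $r$.* Along a subsequence, $(w_n-w_n(0))/\Omega_n$ converges pointwise to a function $f$ with $f(0)=0$. We must show that $f=0$.

Part (a) shows that for each $\varepsilon>0$ we have $\omega_n(s)\le\varepsilon\Omega_n$ once $s$ and $n/s^2$ are large enough. Hence $\max_{|i|\le s}|f(i)|=o(s^\beta)$ as $s\to\infty$. For $\beta=0$ this says that $f=0$.

Let $\beta>0$. By (14), $w_{n+1}-w_n\to0$. Passing to the limit in the recursion, we see that $u=f+(\lambda/\kappa)v$ satisfies $u=Su$ outside $K$. So does $(\lambda/\kappa+\varepsilon)v$ for every $\varepsilon>0$. Their difference $f-\varepsilon v$ tends to $-\infty$ at infinity, so by lemma 2(c) it is maximal on $K$. Letting $\varepsilon\to0$, we find that $f$ attains its supremum.

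Passing to the limit in lemma 2(a) along a further subsequence gives $f=Pf$ for an admissible $P$. By lemma 2(b), $f=0$. ∎

Call $U$ a *source solution* if it has the following properties.

- It is continuous and non-positive on $(\mathbb R^d\setminus\{0\})\times[0,\infty)$, solves (2.11) for $t>0$, and vanishes at $t=0$.
- It tends to zero as $|x|\to\infty$, uniformly for bounded $t$.
- If $\beta>0$, it extends continuously to $\mathbb R^d\times[0,\infty)$, and $(U(x,t)-U(0,t))/\Phi(x)\to1$ as $x\to0$ for each $t>0$.
- If $\beta\le0$, then on $0<|x|\le1$ the function $U-\Phi$ is bounded below for $0\le t\le t_1$ and bounded above for $t_0\le t\le t_1$, whenever $0<t_0<t_1$.

**Lemma 9.** *There is at most one source solution.*

*Proof.* Let $U,\widetilde U$ be source solutions. For $\varepsilon>0$ and $0\le t\le t_1$, put

$$W(x,t)=(1+\varepsilon)U(x,t+\varepsilon)-\widetilde U(x,t).$$

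Then $W\le0$ at $t=0$, and $W\to0$ as $|x|\to\infty$. If $\beta\le0$, then $W\le\varepsilon\Phi+C$ near $x=0$, and this tends to $-\infty$. If $\beta>0$ and $t>0$, then $W(x,t)-W(0,t)=(\varepsilon+o(1))\Phi(x)$ is positive for small $x\neq0$.

In either case a positive supremum of $W$ would be attained at a point with $x\ne0$ and $t>0$. The strong maximum principle and the decay at infinity exclude this. So $W\le0$. Letting $\varepsilon\to0$ gives $U\le\widetilde U$, and the lemma follows by symmetry. ∎

**Theorem 1.** *Under the assumptions 1–4, assertion A) of section 2 holds.*

*Proof.* Take $v$ from lemma 6. Its construction does not involve $v_0$. If $v\to0$ at infinity, then (10) and (6) give (2.7), and hence (2.6).

Otherwise, reversing signs if necessary, we may suppose that $\kappa>0$. Lemma 8 with fixed $r$ gives (2.6). Put

$$U^r(x,t)=\frac{v_{[r^2t]}([rx])}{\kappa r^\beta},\qquad\mu^r(t)=\begin{cases}w_{[r^2t]}(0)/(\kappa r^\beta)&\text{if }\beta>0,\\ w_{[r^2t]}(0)/\kappa+\log r&\text{if }\beta=0.\end{cases}$$

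By (13) and lemma 4, every sequence $r\to\infty$ has a subsequence along which $U^r$ converges to a solution $U$ on $x\ne0$, $t>0$. By (11), (12) and (14), we may also suppose that $\mu^r$ converges locally uniformly on $t>0$ to a continuous function $\mu$. Lemma 8 gives

$$|x|^{-\beta}\,|U(x,t)-\Phi(x)-\mu(t)|\to0\qquad\text{as }t/|x|^2\to\infty.\tag{19}$$

We check that $U$ is a source solution. The last assertion of lemma 7 gives $U\le0$. The bound (13) gives the required behaviour at $t=0$ and at infinity. The condition at $x=0$ follows from (19) and (11) if $\beta>0$, and from (12) if $\beta=0$.

By lemma 9, $U$ depends only on $F$, and by (19) so does $\mu$. Hence $\mu^r(1)\to\mu(1)$ as $r\to\infty$, without passing to a subsequence. Taking $r=\sqrt n$ and using (2.6), we obtain (2.8) with $c_0=\kappa\mu(1)$, and (2.9) with $\Gamma=-\mu(1)$.

If $\beta>0$, then (19) gives $\mu(1)<U(x,1)\le0$ for small $x\ne0$. So $\Gamma>0$. ∎

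**Theorem 2.** *Under the assumptions 1–4, assertion B) of section 2 holds.*

*Proof.* Reversing signs if $\sigma=1$, we may suppose that $v_1=T0\le0$, that $v_1\not\equiv0$, and that $\theta=\beta/2$. Then $v_n$ decreases in $n$. Theorem 1 leaves two possibilities: case (i) occurs, or $\beta\ge0$ and $v_n\to-\infty$ as stated in (2.10).

By lemma 2(a), $v=v_1+Pv\le Pv$ for an admissible $P$. Since $v_1\not\equiv0$, the function $v$ is not constant. By lemma 2(b),

$$v\text{ does not attain its supremum.}\tag{20}$$

If $\beta\ge0$ and $v$ were bounded, comparison with $\varepsilon\overline\Phi$ outside $B$ would give $v\le\max_Bv$ as $\varepsilon\to0$, contrary to (20). This settles the cases with $\theta\ge0$.

Let $\beta<0$. Then $v_n$ decreases to $v$, the function $v$ tends to zero at infinity, and $v<0$ by (20). We proceed in three steps.

*(a) The behaviour of $v$ at infinity.* Lemma 2(c) gives $C\underline\Phi\le v\le C^{-1}\overline\Phi$ outside $B$. By lemma 4 and (2.4), $r^{-\beta}v([rx])\to\kappa\Phi(x)$ along some sequence, with $\kappa>0$. So for $0<\varepsilon<\kappa$ and a suitable large $r$,

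$$(\kappa+\varepsilon)\underline\Phi\le v\le(\kappa-\varepsilon)\overline\Phi\qquad\text{on }r\le|i|\le2r.$$

By lemma 2(c), these inequalities extend to $|i|\ge r$. Hence $v/\Phi\to\kappa$ at infinity.

*(b) The scaling limit.* Let $M_n=\sup_iw_n(i)$. This sequence decreases, and $0\le w_n\le\min(M_n,|v|)$. By (1), $w_{2n}(i)=\mathbb E_iw_n(X_n)$ under some policy. Using (6) with $y=\varepsilon n$, we get

$$M_{2n}\le C\varepsilon^\eta M_n+C(\varepsilon n)^{\beta/2}.$$

Fix $\varepsilon$ with $C\varepsilon^\eta\le2^{\beta/2-1}$. Iteration along the powers of two gives $M_n\le Cn^{\beta/2}$. Also, stopping (2) when $|X_m|\le|i|/2$ gives $|v_n(i)|\le Cn|i|^{\beta-2}$ for large $|i|$.

Define $U^r$ as in the proof of theorem 1. By lemma 4 it has subsequential limits, and each limit $U$ satisfies

$$\Phi\le U\le\min(0,\ \Phi+Ct^{\beta/2}),\qquad|U|\le Ct|x|^{\beta-2}.$$

So $U$ is a source solution. By lemma 9, $U^r\to U$ as $r\to\infty$. It follows that $W=U-\Phi$ satisfies $W(x,t)=t^{\beta/2}W(x/\sqrt t,1)$. Also, $W$ is non-increasing in $t$.

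*(c) The limit at a fixed state.* Let $\mu=\liminf_{x\to0}W(x,1)$. By self-similarity, this is also the lower limit of $W$ as $(x,t)\to(0,1)$. Choose $x_k\to0$ with $W(x_k,1)\to\mu$, put $s_k=|x_k|$, and fix $L>1$.

For suitable $\varepsilon_k\to0$, the functions $W(s_kx,1+s_k^2t)-\mu+\varepsilon_k$ are non-negative on $\frac12<|x|<2$, $-L-1<t<1$. The Harnack inequality shows that they tend to zero uniformly on $|x|=1$, $t=-L$. By monotonicity in $t$, $W-\mu$ tends to zero uniformly on the sets

$$\{|x|=s_k\}\times[1-Ls_k^2,\,1].$$

Fix $i$, and stop the martingale $w_{n-m}(X_m)$ at the smaller of $\tau_{s_k\sqrt n}$ and $[Ls_k^2n]$. For large $k$ and $n$, its values are at most $Cn^{\beta/2}$. By (5), the ball has been left except with probability $C/L$. Let $n\to\infty$, then $k\to\infty$, and then $L\to\infty$. We obtain

$$n^{-\beta/2}w_n(i)\to\kappa\mu .$$

Finally, (10), (3) and Jensen's inequality give $w_n(0)=\mathbb E_0|v(X_n)|\ge C^{-1}n^{\beta/2}$. Hence $\mu>0$, which proves the last line of (2.10). ∎

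**Theorem 3.** *Under the assumptions 1–4, assertion C) of section 2 holds.*

*Proof.* Reversing signs if necessary, we suppose that $v_0\ge0$. We have $v_{n+1}=Sv_n$ everywhere. Let $\delta=\gamma/4$, $p=\alpha+\delta+1$ and $\Psi(x)=(1+|x|^2)^{-p}$. Put

$$G_n(i)=n^{-\alpha}H(i/\sqrt n),\qquad Z_n(i)=n^{-\alpha-\delta}\Psi(i/\sqrt n)=n(n+|i|^2)^{-p}.$$

By regularity and the Gaussian bound on $H$, the $C^{2+\gamma,1+\gamma/2}$ norm of $t^{-\alpha}H(y/\sqrt t)$ on $|y-x|\le b$, $1\le t\le2$, is at most $C\Psi(x)$. Scaling and Taylor's formula give

$$|G_{n+1}-SG_n|\le Cn^{-\alpha-1-\gamma/2}\Psi(i/\sqrt n)\le C_0n^{-1-\delta}Z_n.\tag{21}$$

The second expression for $Z_n$ gives, for every $a$,

$$Z_{n+1}(i)-P_aZ_n(i)\ge Z_n(i)\Big(\frac1n-\frac C{n+|i|^2}\Big).$$

The last factor is at least $1/(2n)$ unless $|i|/\sqrt n$ is below a fixed bound. In that region $Z_n\le Cn^{-\delta}G_{n+1}$, because $H>0$. Hence

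$$Z_{n+1}-\max_aP_aZ_n\ge\frac{Z_n}{2n}-C_1n^{-1-\delta}G_{n+1}.\tag{22}$$

Let $\lambda,\varepsilon>0$ and let $N$ be a positive integer. For $n\ge N$ put

$$\lambda_n^\pm=\lambda\pm C_1\varepsilon N^\delta\sum_{m=N}^{n-1}m^{-1-\delta},\qquad u_n^\pm=\lambda_n^\pm G_n\pm\varepsilon N^\delta Z_n .$$

Then $|\lambda_n^\pm-\lambda|\le C_2\varepsilon$, where $C_2=C_1(1+1/\delta)$. Suppose that

$$N^{2\delta}\ge2C_0(\lambda/\varepsilon+C_2).\tag{23}$$

We use the inequalities $S(u+u')\le Su+\max_aP_au'$ and $S(u-u')\ge Su-\max_aP_au'$. Together with (21)–(23), they give $Su_n^+\le u_{n+1}^+$. If $\lambda\ge C_2\varepsilon$, they also give $Su_n^-\ge u_{n+1}^-$.

Write $H_n(x)=n^\alpha v_n(x\sqrt n)$ for $x\in n^{-1/2}\mathbb Z^d$. Since $S$ is monotone, we conclude that under (23), for all $n\ge N$,

$$H_N\le\lambda H+\varepsilon\Psi\quad\Longrightarrow\quad H_n\le(\lambda+C_2\varepsilon)H+\varepsilon(N/n)^\delta\Psi,\tag{24}$$

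and, if $\lambda\ge C_2\varepsilon$,

$$H_N\ge\lambda H-\varepsilon\Psi\quad\Longrightarrow\quad H_n\ge(\lambda-C_2\varepsilon)H-\varepsilon(N/n)^\delta\Psi.\tag{25}$$

Let $\bar\lambda$ be the infimum of the numbers $\lambda>0$ for which $H_n\le\lambda H+o(1)\Psi$ as $n\to\infty$, with $o(1)$ uniform in $x$.

First, $\bar\lambda$ is finite. Fix $N$ so that (23) holds for $\lambda/\varepsilon=1$. Since $v_N$ has finite support, (24) applies with $\lambda=\varepsilon$ large. As $H\le C\Psi$, we also have $H_n\le\bar\lambda H+o(1)\Psi$.

Second, $\bar\lambda$ is positive. Take $\lambda=2C_2\varepsilon$. Then $\lambda H-\varepsilon\Psi\le0$ outside a ball which does not depend on $\varepsilon$. Choose $N$ so large that (23) holds and $H_N>0$ on this ball, which is possible by assumption 3. Since $H_N\ge0$ everywhere, (25) applies for small $\varepsilon$. Hence $\bar\lambda\ge C_2\varepsilon>0$.

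By lemma 4, any sequence $N\to\infty$ has a subsequence along which $N^\alpha v_{[Nt]}([x\sqrt N])$ converges to a solution $U$ on $\mathbb R^d\times(0,\infty)$. It satisfies $U\le\bar\lambda t^{-\alpha}H(x/\sqrt t)$.

Suppose that $U(\cdot,1)$ is not identically $\bar\lambda H$. By the strong maximum principle, $U(\cdot,1)<\bar\lambda H$ everywhere. Choose $L$ such that $H\le\Psi/(4C_2)$ for $|x|\ge L$. Then choose $\nu\in(0,\bar\lambda)$ such that $U(x,1)\le(\bar\lambda-\nu)H(x)$ for $|x|\le L$. Treating the two regions separately, we find for large $N$ in the subsequence that

$$H_N\le(\bar\lambda-\nu)H+\frac{\nu}{2C_2}\Psi .$$

Now (24) gives $\bar\lambda\le\bar\lambda-\nu/2$, a contradiction.

So $H_n-\bar\lambda H\to0$ uniformly on bounded sets. Since $0\le H_n\le C\Psi$, the convergence is uniform everywhere. This is (2.12). ∎
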